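# Dimension-Free Generalization of Metric-Optimized Example Weights for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights on training examples can be tuned to maximize a complex metric on a validation set. For $d$ weighting parameters and $N$ validation examples, Zhao et al. (2019) bound the resulting loss in test metric by $O(\sqrt{d\log N/N})$, provided the trained model's performance is Lipschitz in the parameters. We show that both the Lipschitz assumption and the dependence on dimension can be removed by applying the weights through subsampling. For any training algorithm that makes $T$ visits to training examples, we obtain the rate $\sqrt{d\log(1+\sqrt T/d)/N}$ and prove that it is minimax optimal. Thus order $\sqrt T$ validation examples suffice in every dimension. The rate comes from a new way of seeding the subsampling. With the usual seeding, $\sqrt T$ must be replaced by $T^{2/3}$. Our main upper and lower bounds extend to arbitrary weighting models with bounded scores. We also find the optimal rate under the original assumptions.

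## 1 Introduction

Clean examples from a test distribution are often scarce, while related training data are plentiful. Metric-optimized example weights (MOEW; Zhao et al., 2019) use the scarce data only to choose a weighting function for the plentiful data. The method is useful to the extent that this choice can be made from few validation examples.

The generalization bound for MOEW (Zhao et al., 2019, Theorem 2) has two limitations. First, it requires test performance to be Lipschitz in the weighting parameter $\alpha$, with a constant $L_\phi$. This can fail for trees and nonconvex training, and even for smooth gradient descent such constants can be exponential in the number of steps (Bao et al., 2021). Second, it requires $N\gg d$, which excludes rich weighting models.

We remove both limitations by changing how the weights are applied. At each visit to a training example, we keep the example with probability equal to its weight. This leaves the training objective unchanged in expectation. We then seed these decisions so that every $\alpha$ receives exactly the right distribution, yet the whole parameter space produces few distinct subsamples. Nothing about the learner enters the argument.

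As an illustration, suppose we make one pass over $T$ examples and weight them using a unit-norm embedding of dimension $d=T$. The MOEW bound needs $N\gg T$, and so does a union bound over all subsamples. Our bound needs only $N\gg\sqrt T$. Table 1 summarizes the results.

**Table 1.** The loss in test metric is $O(\sqrt{H/N})$, for unit-norm embeddings and a fixed metric and confidence level. The last three rows come with lower bounds of the same order.

| Result | Weights | Assumption on learner | $H$ |
|---|---|---|---|
| Zhao et al. (2019) | exact | Lipschitz | $d\ln N+L_\phi^2$ |
| Theorem 4 | exact | Lipschitz | $d\ln(3+L_\phi\sqrt{N/d})$ |
| Theorem 3 | sampled, usual seeding | none | $d\ln(1+T^{2/3}/d)\le T^{2/3}$ |
| **Theorems 1 and 2** | sampled, proposed seeding | none | $d\ln(1+\sqrt T/d)\le\sqrt T$ |

## 2 Related Work

Our results concern two topics: generalization of tuned weights, and simulation of a distribution from shared randomness.

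On the first topic, existing guarantees use:

1. *Smoothness in the hyperparameters* (Zhao et al., 2019; Feng & Simon, 2020; Bao et al., 2021).
2. *A finite candidate class*, whose log-cardinality enters the bound (Zhou et al., 2022).
3. *Piecewise polynomial objectives* (Le et al., 2026; Nguyen & Nguyen, 2026). The general bounds there grow with both the number of hyperparameters and the number of model parameters.

Hiranandani et al. (2021) compete with the best classifier, but they study post-shifted probability estimators under a linear model of the distribution shift, and their bounds are polynomial in the number of basis functions. None of these works gives a dimension-free bound for an arbitrary learner. Two earlier ideas that we use are that short descriptions prevent overfitting to a holdout set (Dwork et al., 2015), and that a randomized algorithm can be analyzed by fixing its seed and counting its behaviors (Balcan et al., 2018).

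On the second topic, weighting by subsampling is due to Zadrozny et al. (2003), and describing a sample by its index in a rejection sampler is standard (Harsha et al., 2010). Blocks of bounded information appear in Barak et al. (2013) and Havasi et al. (2019). Using finitely many random tapes for all inputs follows Newman (1991). We combine these devices with a ranking step, which makes the description short for all $\alpha$ simultaneously while keeping each distribution exact. Our complexity measure is the entropy trade-off familiar from universal coding (Haussler & Opper, 1997; Yang & Barron, 1999; Mourtada, 2023). Related rates occur in online logistic regression (Shamir, 2020).

## 3 Weight Optimization by Subsampling

### 3.1 Overview

Let $\mathcal T$ be a fixed training set of $n$ examples. Let $\mathcal V$ consist of $N$ IID examples from the test distribution $\mathcal D$, independent of everything used in training. Write $s(u)=1/(1+e^{-u})$. Given a fixed baseline weight $w_0$ and a score function $f$ with parameter $\alpha\in\Lambda$, MOEW trains

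$$\bar\theta(\alpha)\in\arg\min_\theta\sum_{j\in\mathcal T}w_0(y_j)\,s\big(f(x_j,y_j;\alpha)\big)\,L\big(h(x_j;\theta),y_j\big).\tag{1}$$

We call this training with *exact weights*.

To apply the weights by sampling, fix a schedule $j_1,\dots,j_T$ of $T\ge2$ visits to training examples, with repetitions allowed. Let $u(\alpha)\in\mathbb R^T$ have entries $u_t(\alpha)=f(x_{j_t},y_{j_t};\alpha)$. Let $Q_\alpha$ be the law of a *mask* $b\in\{0,1\}^T$ whose entries are independent with means $s(u_t(\alpha))$. Visit $t$ is kept if $b_t=1$.

A *learner* is any map $\mathsf{Train}$ from masks to models. It may depend on $\mathcal T$, the schedule and its own independent randomness, on which we condition. Two examples are:

- With a uniformly random schedule, take a gradient step on $w_0L$ at each kept visit. This is SGD on (1), with gradients that are unbiased up to a constant factor.
- Make $T/n$ passes, and solve (1) by any method with each sigmoid replaced by the fraction of passes in which the example was kept. These fractions are unbiased and have standard deviation at most $\frac12\sqrt{n/T}$.

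A *sampler* is a random seed $\omega$ and a map $b(\alpha;\omega)$ such that $b(\alpha;\omega)\sim Q_\alpha$ for every $\alpha$. We draw the seed once, and run the MOEW search on

$$\hat\theta(\alpha)=\mathsf{Train}\big(b(\alpha;\omega)\big).$$

### 3.2 Complexity of the Example Weighting Model

We allow any weighting model for which $u(\Lambda)$ is bounded. A *quantizer* is a finite set $\mathcal G\subset\mathbb R^T$ together with a map $v:\Lambda\to\mathcal G$. Its radius is $\rho=\sup_\alpha\|u(\alpha)-v(\alpha)\|_2$, and its cost is $\ln|\mathcal G|+\rho^2$. Define

$$\Gamma=\min_{(\mathcal G,v)}\big\{\ln|\mathcal G|+\rho^2\big\}.\tag{2}$$

The minimum exists by compactness, since only finitely many sizes $|\mathcal G|$ can compete.

The *linear model* of Zhao et al. has $u_t(\alpha)=z_t^\top\alpha$. Here $\Lambda$ is the closed unit ball $\mathbb B^d$, and $z_t$ is an embedding of example $j_t$ with $\|z_t\|_2\le R$. Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $\sum_tz_tz_t^\top$. Let $k_0$ be the largest $i$ with $g_i\ge i$, or zero if there is none, and put

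$$d_{\rm eff}=\sum_{i\le k_0}\ln(1+g_i/k_0).$$

### 3.3 Seeding the Subsampling

Fix a quantizer and $\delta\in(0,1)$, and set

$$B=\lceil64T/\delta\rceil,\qquad S=B^3\lceil1+\ln|\mathcal G|\rceil,\qquad J_0=\Big\lfloor2+\frac{\rho^2}{4\ln B}\Big\rfloor.$$

A *tape* is an infinite sequence of rows, each holding $T+1$ uniform variables on $[0,1)$. The seed consists of $S$ tapes, uniform variables $\xi_1,\dots,\xi_T$ on $[0,1)$, and a uniform rank $\iota\in\{1,\dots,S\}$. All these variables are independent.

> **Algorithm 1. Get mask $b(\alpha;\omega)$**
>
> 1. For each $t$, set $q_t=B^{-2}\lfloor B^2s(u_t(\alpha))+\xi_t\rfloor$ and $p_t=(1-\frac1T)s(v_t(\alpha))+\frac1{2T}$.
> 2. Run *Draw*$(q,p)$ on each tape. Call a run *short* if it reads at most $B^3$ rows and accepts at most $J_0$ blocks, and *long* otherwise.
> 3. List the $S$ outputs with the short runs first, breaking ties by tape order. Return the $\iota$-th output.

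> **Algorithm 2. Draw$(q,p)$**
>
> Put $r_i(1)=q_i/p_i$ and $r_i(0)=(1-q_i)/(1-p_i)$. Start at $t=0$. While $t<T$:
>
> 1. Read the next row $(\zeta_0,\dots,\zeta_T)$, and propose $c_i=\mathbf 1[\zeta_i<p_i]$ for $i>t$.
> 2. Let $t'>t$ be the first index with $\prod_{i=t+1}^{t'}r_i(c_i)\ge B$, or $t'=T$ if there is none.
> 3. If $\zeta_0<B^{-2}\prod_{i=t+1}^{t'}r_i(c_i)$, accept the block $(c_{t+1},\dots,c_{t'})$ and set $t=t'$.
>
> Return the concatenation of the accepted blocks.

The proposed bits depend on $\alpha$ only through $v(\alpha)$. A short run is therefore described by one point of $\mathcal G$ and a few integers. The shared rank ensures that, for most seeds, no $\alpha$ receives a long run.

## 4 Theoretical Analysis

We state the generalization bound first and then show that it is optimal. After that we treat the usual seeding and exact weights. The proofs are in the appendix.

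As in Zhao et al. (2019), the test metric is

$$M(\theta)=\Psi\big(\phi_1(\theta),\dots,\phi_K(\theta)\big),\qquad\phi_k(\theta)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell_k(x,y;\theta).$$

The validation metric $\hat M$ replaces each $\phi_k$ by the average $\hat\phi_k$ over $\mathcal V$. Their assumptions are:

- **(A)** $\mathbb E\,e^{\lambda(\ell_k(x,y;\theta)-\phi_k(\theta))}\le e^{\lambda^2\sigma^2/2}$ for all $k$, $\theta$ and $\lambda\in\mathbb R$.
- **(B)** $\Psi$ is $L_\Psi$-Lipschitz in the Euclidean norm.
- **(C)** Each $\phi_k(\bar\theta(\alpha))$ is $L_\phi$-Lipschitz on $\mathbb B^d$.

We write $a\wedge b=\min\{a,b\}$ and

$$\varepsilon(H)=\sigma L_\Psi\sqrt{KH/N}.$$

Under (A)–(C) and for $N\ge9\sigma^2K$, their bound is

$$\varepsilon\big(4d\ln(N/\sigma^2)+8\ln(2K/\delta)\big)+\varepsilon(9L_\phi^2).\tag{3}$$

### 4.1 Generalization Bound

Let $\alpha^*$ maximize $M(\hat\theta(\alpha))$ over all of $\Lambda$. The *regret* of a model $\theta$ is $M(\hat\theta(\alpha^*))-M(\theta)$.

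**Theorem 1.** *Assume only (A) and (B). Take any learner, and use Algorithm 1 with a quantizer of cost $\Gamma$. Put*

$$H=2\Gamma+12\ln\lceil64T/\delta\rceil.$$

*There is a candidate set $\mathcal A\subseteq\Lambda$, independent of $\mathcal V$, for which the following hold with probability at least $1-\delta$. First, $|\mathcal A|\le e^H$ and*

$$\sup_{\alpha\in\Lambda}\big|\hat M(\hat\theta(\alpha))-M(\hat\theta(\alpha))\big|\le2\varepsilon(H).\tag{4}$$

*Second, every $\hat\alpha\in\arg\max_{\alpha\in\mathcal A}\hat M(\hat\theta(\alpha))$ satisfies*

$$M(\hat\theta(\alpha^*))-M(\hat\theta(\hat\alpha))\le4\varepsilon(H).\tag{5}$$

*Given $u(\alpha)$ and $v(\alpha)$, a call to the sampler takes an expected number of arithmetic operations polynomial in $T$, $1/\delta$ and $\Gamma$. The same statements hold for any other quantizer, with its cost in place of $\Gamma$.*

**Proposition 1.** *For the linear model,*

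$$\tfrac12d_{\rm eff}\le\Gamma\le6d_{\rm eff}+1,\qquad d_{\rm eff}\le2d\ln\big(1+R\sqrt T/d\big)\le2R\sqrt T.$$

*The upper bound on $\Gamma$ is achieved by coordinatewise rounding in an eigenbasis.*

For the linear model, (5) therefore gives

$$M(\hat\theta(\alpha^*))-M(\hat\theta(\hat\alpha))\le\frac{4\sigma L_\Psi\sqrt K}{\sqrt N}\sqrt{24\,d\ln\Big(1+\frac{R\sqrt T}{d}\Big)+13\ln\Big\lceil\frac{64T}{\delta}\Big\rceil}.\tag{6}$$

Unlike (3), this bound does not involve $L_\phi$, and it stays bounded as $d\to\infty$. Since (4) is uniform in $\alpha$, it also controls overfitting by adaptive searches such as Gaussian process optimization, however many candidates they try.

The comparator in (5) is the best sampled run. It is at least as good as the run at any fixed $\alpha$, and that run has exactly the law of ordinary subsampled training.

To compare with exact weights, we need stability at only one point. Let $\alpha^\circ$ maximize $M(\bar\theta(\alpha))$, and suppose that $M(\mathsf{Train}(b))\ge M(\bar\theta(\alpha^\circ))-\eta$ with probability $1-\delta'$ for $b\sim Q_{\alpha^\circ}$. Then (5) and a union bound give

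$$\max_\alpha M(\bar\theta(\alpha))-M(\hat\theta(\hat\alpha))\le4\varepsilon(H)+\eta$$

with probability at least $1-\delta-\delta'$. Theorem 4 shows that this comparator cannot be matched without some assumption.

### 4.2 Optimality of the Bound

A *selection rule* maps the validation set, the seed and any independent randomness to a model $\tilde\theta$. It may know everything except $\mathcal D$, and it need not return a trained model.

**Theorem 2.** *Fix any weighting model with $|u_t(\alpha)|\le R$ for all $t$ and $\alpha$. Put $\mu=s(R)s(-R)$, and suppose $\mu\Gamma\ge96$. Fix any learner whose output determines how many times each example was kept. There are losses and a function $\Psi$ with the following property. For every sampler and every selection rule, there are a test distribution for which (A) and (B) hold and a nonrandom $\alpha^\circ\in\Lambda$ such that, with probability at least $1/4$,*

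$$M(\hat\theta(\alpha^\circ))-M(\tilde\theta)\ge\tfrac12\,\varepsilon\Big(N\wedge\frac{\mu\Gamma}{32}\Big).$$

Ridge regression with one-hot features and unit labels is such a learner, since it returns $c_j/(1+c_j)$ for an example kept $c_j$ times.

Together, Theorems 1 and 2 determine the validation cost of each weighting model, up to a factor depending on $R$ and an additive $\ln(T/\delta)$. For the worst linear model, the additive term is absorbed.

**Corollary 1.** *Fix $R=1$ and $\delta<1/4$, and let $H_0=d\ln(1+\sqrt T/d)$. Suppose $C\le H_0\le N$, where $C$ is a universal constant. The smallest regret that a sampler and a selection rule can guarantee with probability $1-\delta$, in the worst case over embeddings, learners and test problems satisfying (A) and (B), is*

$$\Theta\Bigg(\sigma L_\Psi\sqrt{\frac{K\,d\ln(1+\sqrt T/d)}{N}}\Bigg).$$

### 4.3 The Usual Seeding

The usual sampler draws one uniform variable per visit, and keeps the visit if that variable is below $s(u_t(\alpha))$. It also admits a dimension-free bound, but with a larger exponent.

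**Theorem 3.** *Consider the linear model with the usual sampler.*

*(i) Under (A) and (B), for any learner, there is a candidate set for which (4) and (5) hold with probability at least $1-\delta$, with*

$$H=\tfrac32\,d\ln\big(1+2(RT)^{2/3}/d\big)+\ln(8/\delta^2).$$

*(ii) For $R=1$, $T\ge1000$ and any $d$, there are an embedding, a learner, losses and $\Psi$ with the following property. Every selection rule, on some test distribution for which (A) and (B) hold, has regret at least*

$$\tfrac12\,\varepsilon\Big(N\wedge\tfrac1{400}\,d\ln(1+T^{2/3}/d)\Big)$$

*with probability at least $1/4$.*

The two samplers have the same law at each $\alpha$. They differ in how many distinct masks a search over $\alpha$ can reach, and hence in how hard it is to identify the best one.

### 4.4 Exact Weights

We now return to the precise setting of (3), with regret measured against $\max_{\alpha\in\mathbb B^d}M(\bar\theta(\alpha))$.

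**Theorem 4.** *Let $\kappa=(L_\phi/\sigma)\sqrt{N/d}>0$.*

*(i) Under (A)–(C) and for every $N$, there is a candidate set whose empirical maximizer has regret at most*

$$5\,\varepsilon\big(d\ln(3+2\kappa)+\ln(2/\delta)\big)$$

*with probability at least $1-\delta$.*

*(ii) If $\kappa^d\ge256$, there are a least-squares instance of (1) with $2d$ examples, losses and $\Psi$ with the following property. Every selection rule, on some test distribution for which (A)–(C) hold, has regret at least $\frac12\varepsilon\big(N\wedge\frac d2\ln\kappa\big)$ with probability at least $1/2$.*

Part (i) refines the covering argument of Zhao et al. It implies (3) up to a constant, removes $\ln K$, and moves $L_\phi$ inside the logarithm.

Part (ii) shows why the weights must be applied differently to go further. Without (C), the regret can be $\frac12\sigma L_\Psi\sqrt K$ for any $N$, already with $d=1$ and two training examples. With (C) and $L_\phi=4\sigma$, the same regret occurs at $d=4N$ for every $N\ge2$. So under the original assumptions, neither (C) nor the dimension can be dropped.

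## 5 Worked Examples

We report no experiments. The following two calculations show how the bound responds to the weighting model.

**Embeddings with spectral decay.** Suppose $g_i=Ti^{-\beta}$ for a fixed $\beta>1$, and $d\ge T^{1/(1+\beta)}$. Then $k_0=\lfloor T^{1/(1+\beta)}\rfloor$, and $1\le g_i/k_0\le2^{1+\beta}(k_0/i)^\beta$ for $i\le k_0$. Since $\sum_{i\le k_0}\ln(k_0/i)\le k_0$, Proposition 1 gives $\Gamma=\Theta(T^{1/(1+\beta)})$. Further embedding coordinates do not change the order of the bound.

**Nonlinear weighting models.** Let $W=\mathbb E\sup_\alpha\gamma^\top u(\alpha)$, where $\gamma$ is a standard Gaussian vector. Sudakov's inequality (Vershynin, 2018, Section 7.4) states that $u(\Lambda)$ has a $\rho$-cover of log-cardinality $O(W^2/\rho^2)$. Taking $\rho^2=W$ gives $\Gamma=O(W)$. Hence order $\sqrt T$ validation examples suffice for any class of weighting networks whose Gaussian complexity $W/T$ is $O(T^{-1/2})$.

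## 6 Conclusions

When example weights are applied by subsampling, the validation cost of tuning them is bounded by a property of the weighting model alone. For the linear model, the optimal worst-case cost is $d\ln(1+\sqrt T/d)$.

Several limitations remain. Algorithm 1 has a large polynomial running time, so Theorem 3 is the more practical guarantee at present. Exhaustive search may need exponentially many training runs, as in the original bound. Finally, our lower bounds use the full freedom that (A) gives to the test losses, and structured losses may permit better rates.

## 7 Appendix

Let $A(u)=\ln(1+e^u)$. A Bernoulli variable with mean $s(u)$ equals $c\in\{0,1\}$ with probability $e^{cu-A(u)}$. Also, $A''(u)=s(u)s(-u)\le1/4$.

### 7.1 Proof of Theorem 1

**Lemma 1.** *Assume (A) and (B), and fix $m$ models independently of $\mathcal V$. With probability at least $1-\beta$, all of them satisfy $|\hat M-M|\le2\varepsilon(\ln(2m/\beta))$.*

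*Proof.* For one model, put $X_k=\hat\phi_k-\phi_k$, so that $\mathbb Ee^{\lambda X_k}\le e^{\lambda^2\sigma^2/(2N)}$. For an independent standard Gaussian $\gamma$,

$$\mathbb E\,e^{NX_k^2/(4\sigma^2)}=\mathbb E\,e^{\gamma X_k\sqrt{N/2}/\sigma}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2.$$

Convexity of the exponential gives $\mathbb E\exp\big(N\|X\|_2^2/(4K\sigma^2)\big)\le\sqrt2$. By Markov's inequality, $\|X\|_2\le2\sigma\sqrt{K\ln(2m/\beta)/N}$ except with probability $\beta/m$. Now apply (B) and a union bound. ∎

*Proof of the theorem.* Write $\Gamma=\ln|\mathcal G|+\rho^2$ for the cost of the quantizer. We do not use its optimality.

**Step 1: the sampler is exact.** Fix $q$ and $p$, and let $Q$ and $P$ be the product laws with these means. Both $p_i$ and $1-p_i$ are at least $1/(2T)$, so $r_i\le2T\le B$. The product over a block is below $B$ before its last factor, so the whole product is at most $B^2$. The acceptance threshold in Algorithm 2 is therefore at most one.

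At position $t$, every string of the remaining $T-t$ bits has exactly one prefix that is a block under the stopping rule. A fresh row proposes and accepts a given block $c$ with probability

$$P(c)\cdot\frac{Q(c)}{B^2P(c)}=\frac{Q(c)}{B^2}.$$

Summing over blocks, the row is accepted with probability $B^{-2}$. The next accepted block is thus $c$ with probability $Q(c)$. Each mask splits uniquely into blocks, so *Draw* has output law $Q$. It accepts at most $T$ blocks, so it reads at most $TB^2$ rows in expectation.

The rank $\iota$ is uniform and independent of the tapes. Whatever the ordering, Algorithm 1 returns a uniformly chosen one of its $S$ outputs, and so has law $Q$ given $\xi$. The $q_t$ are independent with $\mathbb Eq_t=s(u_t(\alpha))$. Averaging over $\xi$ gives $b(\alpha;\omega)\sim Q_\alpha$. The expected work is $O(ST^2B^2)=O(T^2B^5(1+\Gamma))$.

**Step 2: one run is usually short.** Call $(q,v)$ *admissible* if $q\in\{0,B^{-2},2B^{-2},\dots,1\}^T$ and there is an $\alpha$ with $v=v(\alpha)$ and $\max_t|q_t-s(u_t(\alpha))|\le B^{-2}$. Algorithm 1 uses only admissible pairs. Their number is at most

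$$|\mathcal G|(B^2+1)^T\le|\mathcal G|e^{TB}.\tag{7}$$

Fix an admissible pair and a corresponding $u=u(\alpha)$. Let $b\sim Q$ be the output of *Draw*, and put $\lambda_t=\prod_{i\le t}r_i(b_i)$. Write $q_t(\cdot)$, $p_t(\cdot)$ and $\bar q_t(\cdot)$ for the Bernoulli mass functions with means $q_t$, $p_t$ and $s(u_t)$.

The factors of $\lambda_t$ are independent, and $\mathbb E\,r_t(b_t)=\sum_cq_t(c)^2/p_t(c)\ge1$ by Cauchy–Schwarz. So $(\lambda_t)$ is a nonnegative submartingale. We have $q_t(c)^2\le\bar q_t(c)^2+2B^{-2}$, $p_t(c)\ge1/(2T)$ and $\sum_c\bar q_t(c)^2/p_t(c)\ge1$. Hence

$$\mathbb E\,r_t(b_t)\le\Big(1+\frac{8T}{B^2}\Big)\sum_c\frac{\bar q_t(c)^2}{p_t(c)}\le\frac{1+8T/B^2}{1-1/T}\;e^{A(2u_t-v_t)-2A(u_t)+A(v_t)}.$$

The last exponent is at most $(u_t-v_t)^2/4$, because $A''\le1/4$. Since $(1-1/T)^{-T}\le4$ and $B\ge64T$, multiplying over $t$ gives $\mathbb E\lambda_T\le5e^{\rho^2/4}$.

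Every accepted block except possibly the last multiplies $\lambda_t$ by at least $B$. A run with more than $J_0$ blocks therefore has $\max_t\lambda_t\ge B^{J_0}\ge Be^{\rho^2/4}$. By Doob's maximal inequality, this has probability at most $5/B$. By Markov's inequality, the run reads more than $B^3$ rows with probability at most $T/B$. Thus

$$\Pr\{\text{the run is long}\}\le(T+5)/B\le\delta/16.$$

**Step 3: all parameters receive short runs.** Fix an admissible pair. By Hoeffding's inequality and $\delta\ge64T/B$, the probability that at least $\delta S/4$ of its $S$ runs are long is at most

$$e^{-S\delta^2/16}\le\exp\big(-256\,T^2B(1+\ln|\mathcal G|)\big).$$

By (7), except with probability $e^{-B}\le\delta/4$, every admissible pair has at most $\lfloor\delta S/4\rfloor$ long runs. Except with probability $\delta/4$, we also have $\iota\le S-\lfloor\delta S/4\rfloor$. On the intersection of these events, which has probability at least $1-\delta/2$, Algorithm 1 returns a short run for every $\alpha\in\Lambda$.

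**Step 4: short runs have few outputs.** Fix the seed. The output of a run is determined by $v$, the tape, and the list of row numbers and endpoints of its accepted blocks. The vector $q$ is not needed, because the proposed bits depend only on the row and on $v$.

For a short run, the number of possible lists is at most $(TB^3+1)^{J_0}\le B^{4J_0}\le B^8e^{\rho^2}$. On the event of Step 3, therefore,

$$\big|\{b(\alpha;\omega):\alpha\in\Lambda\}\big|\le|\mathcal G|\,S\,B^8e^{\rho^2}\le(2+\Gamma)e^\Gamma B^{11}\le2e^{2\Gamma}B^{11}.$$

**Step 5: validation.** Let $\mathcal A$ contain one parameter for each distinct mask. Condition on a seed in the event of Step 3, and apply Lemma 1 with $\beta=\delta/2$. Since

$$\ln(4|\mathcal A|/\delta)\le2\Gamma+11\ln B+\ln(8/\delta)\le H,$$

we obtain (4) with total probability at least $1-\delta$. Some member of $\mathcal A$ has the same mask as $\alpha^*$, so $\hat M(\hat\theta(\hat\alpha))\ge\hat M(\hat\theta(\alpha^*))$. Applying (4) twice gives (5). ∎

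### 7.2 Proof of Proposition 1

Work in an eigenbasis, so that $\|u(\alpha)-u(a)\|_2^2=\sum_ig_i(\alpha_i-a_i)^2$. Write $k=k_0$ and $g_{d+1}=0$. Note that $g_i\ge k$ for $i\le k$, so $k\ln2\le d_{\rm eff}$.

**Upper bound on $\Gamma$.** For $i\le k$, obtain $a_i$ by rounding $\alpha_i$ toward zero to a multiple of $g_i^{-1/2}$. For $i>k$, put $a_i=0$. Set $v(\alpha)=u(a)$. Then $\rho^2\le k+g_{k+1}\le2k+1$.

The rounded points correspond to integer vectors with $\sum_{i\le k}m_i^2/g_i\le1$. Hence

$$|\mathcal G|\le e^k\prod_{i\le k}\sum_{m\in\mathbb Z}e^{-km^2/g_i}\le e^k\prod_{i\le k}\Big(1+\sqrt{\pi g_i/k}\Big)\le e^k(1+\pi)^{k/2}e^{d_{\rm eff}/2},$$

where the last step is Cauchy–Schwarz. The cost is at most $3.72k+1+d_{\rm eff}/2\le6d_{\rm eff}+1$.

The remaining claims are trivial if $k=0$, so assume $k\ge1$.

**Lower bound on $\Gamma$.** The set $u(\mathbb B^d)$ is an ellipsoid with semi-axes $\sqrt{g_i}$. Project it onto its $k$ longest axes. Comparing volumes shows that any quantizer has $|\mathcal G|\rho^k\ge\prod_{i\le k}\sqrt{g_i}$. Its cost is thus at least $\rho^2+\frac12\sum_{i\le k}\ln(g_i/\rho^2)$. This expression is smallest at $\rho^2=k/2$, where it exceeds $\frac12\sum_{i\le k}\ln(2g_i/k)\ge d_{\rm eff}/2$.

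**Bound on $d_{\rm eff}$.** By concavity and $\sum_ig_i\le R^2T$,

$$d_{\rm eff}\le k\ln(1+R^2T/k^2)\le2k\ln(1+R\sqrt T/k).$$

The right side increases with $k\le d$, and it never exceeds $2R\sqrt T$. ∎

### 7.3 Proofs of Theorem 2 and Corollary 1

All our lower bounds use the following standard Fano construction.

**Lemma 2.** *Let $m\ge16$, and let $\psi_1,\dots,\psi_m$ map models to $[0,1]$, with at most one of them nonzero at any model. There are losses, a function $\Psi$ and distributions $\mathcal D_1,\dots,\mathcal D_m$ satisfying (A) and (B) such that:*

1. *Under $\mathcal D_j$, $M(\theta)=\mathrm{const}+\frac12\varepsilon(N\wedge\ln m)\,\psi_j(\theta)$.*
2. *If $J$ is uniform on $\{1,\dots,m\}$ and $\mathcal V\sim\mathcal D_J^N$, every selection rule has $\Pr\{\psi_J(\tilde\theta)=0\}\ge1/2$.*

*Proof.* Put $\Delta=\frac12\sqrt{(N\wedge\ln m)/N}$. Give each example additional features $\chi\in\{-1,1\}^m$, which the learner ignores. Under $\mathcal D_j$ their coordinates are independent, $\chi_j$ has mean $\Delta$, and the others have mean zero. The rest of the example is independent of $\chi$ and has a fixed law. For every $k$, let

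$$\ell_k(\chi;\theta)=\sigma\Big(1-\sum_i\chi_i\psi_i(\theta)\Big)\in[0,2\sigma],\qquad\Psi(\phi)=-\frac{L_\Psi}{\sqrt K}\sum_k\phi_k.$$

Hoeffding's lemma gives (A), and (B) is immediate. Under $\mathcal D_j$ we have $\phi_k=\sigma(1-\Delta\psi_j)$, which proves the first claim.

The KL divergence of the law of $\chi$ from the uniform law is at most their chi-squared divergence, which is $\Delta^2$. Hence $I(J;\mathcal V)\le N\Delta^2\le\frac14\ln m$. The seed and the rule's own randomness are independent of $(J,\mathcal V)$. Guess $J$ to be the index $j$ with $\psi_j(\tilde\theta)>0$, if there is one. By Fano's inequality, the guess is correct with probability at most $(I(J;\mathcal V)+\ln2)/\ln m\le1/2$. ∎

*Proof of Theorem 2.* Take a maximal subset of $u(\Lambda)$ whose pairwise squared distances exceed $\Gamma/2$. By maximality it gives a quantizer with $\rho^2\le\Gamma/2$. By (2), it has at least $e^{\Gamma/2}$ points. Keep $m=\lceil e^{\mu\Gamma/32}\rceil\ge16$ of them, with parameters $\alpha_1,\dots,\alpha_m$.

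Let $i\ne j$, $u=u(\alpha_i)$ and $u'=u(\alpha_j)$. Since $A''\ge\mu$ on $[-R,R]$,

$$\sum_b\sqrt{Q_{\alpha_i}(b)Q_{\alpha_j}(b)}=\prod_t\exp\Big(A\big(\tfrac{u_t+u_t'}2\big)-\tfrac{A(u_t)+A(u_t')}2\Big)\le e^{-\mu\|u-u'\|_2^2/8}\le e^{-\mu\Gamma/16}.$$

Decode a mask $b$ as the smallest $j$ maximizing $Q_{\alpha_j}(b)$. The sum above bounds the $Q_{\alpha_j}$-probability that $Q_{\alpha_i}(b)\ge Q_{\alpha_j}(b)$. So, under each $Q_{\alpha_j}$, the decoder errs with probability at most

$$(m-1)e^{-\mu\Gamma/16}\le e^{-\mu\Gamma/32}\le e^{-3}.$$

The likelihoods depend on $b$ only through the number of times each example was kept. The decoded index is therefore a function of $\mathsf{Train}(b)$. Let $\psi_j$ be the indicator of the trained models decoded as $j$, and apply Lemma 2.

For any sampler and selection rule, with probability at least $\frac12-e^{-3}>\frac14$, both $\psi_J(\hat\theta(\alpha_J))=1$ and $\psi_J(\tilde\theta)=0$. The same probability bound holds conditionally on some value $J=j$. Take $\mathcal D=\mathcal D_j$ and $\alpha^\circ=\alpha_j$. ∎

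*Proof of Corollary 1.* The upper bound follows from (6), because $H_0\ge\ln(1+\sqrt T)\ge\frac12\ln T$.

For the lower bound, let $k=d\wedge\lfloor\sqrt T\rfloor$, and let $z_t$ cycle through the basis vectors $e_1,\dots,e_k$. The $k$ nonzero eigenvalues are at least $\lfloor\sqrt T\rfloor$. Hence $k_0=k$ and $d_{\rm eff}\ge k\ln(1+\lfloor\sqrt T\rfloor/k)$. If $k=d$, this is at least $H_0/2$. Otherwise it is at least $\sqrt T/3\ge H_0/3$. Proposition 1 gives $\Gamma\ge H_0/6$, and Theorem 2 applies with $R=1$ once $C$ is large enough. ∎

### 7.4 Proof of Theorem 3

The usual sampler can be written as $b_t(\alpha)=\mathbf 1[z_t^\top\alpha>\tau_t]$, where the $\tau_t$ are independent logistic variables. Their density is at most $1/4$ everywhere and at least $1/6$ on $[-1,1]$. Let $\mathcal B=\{b(\alpha):\alpha\in\mathbb B^d\}$.

**Proof of (i).** Pajor's lemma (Pajor, 1985) states that the size of a set of binary vectors is at most the number of coordinate sets it shatters, counting the empty set.

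Fix a set $I$ of $k\ge1$ coordinates, and let $Z_I$ have rows $z_t^\top$ for $t\in I$. We claim that if $\mathcal B$ shatters $I$, then $\tau_I\in Z_I\mathbb B^d$. Otherwise, strict separation gives a vector $y$ with $y^\top(Z_I\alpha-\tau_I)>0$ for all $\alpha\in\mathbb B^d$. But an $\alpha$ realizing the pattern $b_t=\mathbf 1[y_t<0]$ makes this inner product nonpositive, a contradiction.

The $k$-dimensional volume of $Z_I\mathbb B^d$ is zero if $k>d$. Otherwise, by Hadamard's inequality, it is at most $R^k\operatorname{vol}(\mathbb B^k)\le R^k(2\pi e/k)^{k/2}$. Put $x=(RT)^{2/3}$. Using $\binom Tk\le(eT/k)^k$ and $e\sqrt{2\pi e}/4<2^{3/2}$,

$$\mathbb E|\mathcal B|\le1+\sum_{k=1}^d\binom Tk\Big(\frac R4\Big)^k\Big(\frac{2\pi e}k\Big)^{k/2}\le1+\sum_{k=1}^d\Big(\frac{2x}k\Big)^{3k/2}.$$

Since $(d/k)^k\le\binom dk$, and $\sum_ka_k^{3/2}\le(\sum_ka_k)^{3/2}$ for nonnegative $a_k$,

$$\mathbb E|\mathcal B|\le\Bigg(\sum_{k=0}^d\binom dk\Big(\frac{2x}d\Big)^k\Bigg)^{3/2}=\Big(1+\frac{2x}d\Big)^{3d/2}.$$

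By Markov's inequality, $|\mathcal B|\le(2/\delta)\,\mathbb E|\mathcal B|$ with probability at least $1-\delta/2$. The argument of Step 5 in Section 7.1 completes the proof.

**Proof of (ii).** Use one pass over $T$ examples and an injective learner. Let $k=d\wedge\lfloor T^{2/3}/100\rfloor\ge1$, and let $z_t$ cycle through $e_1,\dots,e_k$. Let $X_i$ count the visits with $z_t=e_i$ and $|\tau_t|<k^{-1/2}$. The ball contains the cube $[-k^{-1/2},k^{-1/2}]^k$, so $|\mathcal B|\ge\prod_i(1+X_i)$ almost surely.

Each $X_i$ is binomial with mean at least $\nu=T/(6k^{3/2})>160$. By Chebyshev's inequality, $\Pr\{X_i<\nu/2\}\le1/40$. By Markov's inequality, with probability at least $19/20$, at least half of the $X_i$ are at least $\nu/2$. In that case

$$|\mathcal B|\ge V:=(\nu/2)^{\lceil k/2\rceil}\ge80.$$

Put $m=\lfloor V/2\rfloor$, so that $m\ge\max\{40,\sqrt V\}$. Color all masks independently and uniformly with $m$ colors. For a uniform color $J$, the probability that $\mathcal B$ contains no mask of color $J$ is at most $1/20+e^{-2}<1/4$. Fix a coloring for which this bound holds over the seed and $J$.

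Let $\psi_j$ be the indicator of the models trained on masks of color $j$. By Lemma 2, every selection rule has regret at least $\frac12\varepsilon(N\wedge\ln m)$ with probability at least $1/4$ under some $\mathcal D_j$.

It remains to bound $\ln m$. With $y=T^{2/3}/k\ge100$, we have $\nu/2=y^{3/2}/12\ge\sqrt{1+y}$. Hence $\ln m\ge\frac k8\ln(1+y)$. If $k=d$, this proves the claim. Otherwise $k\ge T^{2/3}/200$, and

$$\ln m\ge T^{2/3}/400\ge\tfrac1{400}\,d\ln(1+T^{2/3}/d).\qquad∎$$

### 7.5 Proof of Theorem 4

**Proof of (i).** Put $H=d\ln(3+2\kappa)+\ln(2/\delta)$. Let $\mathcal A$ be a $(1/\kappa)$-net of $\mathbb B^d$ with at most $(1+2\kappa)^d$ points, which exists by the usual volume argument. By Lemma 1, with probability at least $1-\delta$, the empirical maximizer is within $4\varepsilon(H)$ of the best member of $\mathcal A$. By (B) and (C), restricting to $\mathcal A$ loses at most $L_\Psi\sqrt K\,L_\phi/\kappa=\varepsilon(d)\le\varepsilon(H)$.

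**Proof of (ii).** For each $i\le d$, include the example $(e_i,1)$ with embedding $e_i$ and the example $(e_i,0)$ with embedding $-e_i$. With a linear predictor, squared loss and $w_0=1$, objective (1) is

$$\sum_i\big[s(\alpha_i)(\theta_i-1)^2+s(-\alpha_i)\theta_i^2\big].$$

Its minimizer has $\bar\theta_i(\alpha)=s(\alpha_i)$, so $\bar\theta$ is injective.

A maximal subset of $\mathbb B^d$ with pairwise distances above $\kappa^{-1/2}$ has at least $\kappa^{d/2}$ points, by comparison of volumes. Keep $m=\lceil\kappa^{d/2}\rceil\ge16$ of them, $\alpha_1,\dots,\alpha_m$. Define

$$\psi_j(\bar\theta(\alpha))=\max\big\{0,\;1-2\sqrt\kappa\,\|\alpha-\alpha_j\|_2\big\},$$

and set $\psi_j=0$ outside $\bar\theta(\mathbb B^d)$. At most one $\psi_j$ is nonzero at any model, so Lemma 2 applies.

In its construction, $\phi_k(\bar\theta(\alpha))$ has Lipschitz constant at most

$$2\sigma\Delta\sqrt\kappa\le\sigma\sqrt{\kappa\ln m/N}\le\sigma\kappa\sqrt{d/N}=L_\phi,$$

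where we used $\ln m\le1+\frac d2\ln\kappa\le d\kappa$. Thus (C) holds.

Finally, $\psi_j(\bar\theta(\alpha_j))=1$ for every $j$, while $\psi_j(\tilde\theta)=0$ with probability at least $1/2$ under some $\mathcal D_j$. Since $\ln m\ge\frac d2\ln\kappa$, the regret bound follows. ∎
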